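# Uniqueness and stability of outer approximation cuts for convex mixed integer nonlinear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the cuts of the outer approximation method for nonsmooth convex mixed-integer nonlinear programs are determined by the subproblems that produce them. A subproblem supplies a subgradient in the $n$ continuous variables, which must be lifted to a subgradient in all variables. Wei and Ali showed that a lifting exists. For data of smoothness $r\ge2$ in the continuous variables, we prove that at almost every value of the other variables all liftings are unique if $n\le r$, and are Hölder of every order below $(r-n)/2$ if $n<r$. Convexity alone gives these conclusions with $r=2$. The threshold and the exponent are optimal, and we find the sharp Hausdorff dimension of the exceptional values. For $n>r$, one lifting can decide between two iterations and exponentially many, and neither a random translation of the discrete set nor a local selection rule prevents this.

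## 1. Introduction

Mixed-integer nonlinear programming problems (MINLPs) couple continuous decisions with discrete ones, and decomposition methods treat the two kinds in turn. Let $f,g_1,\dots,g_m:\mathbb R^n\times\mathbb R^p\to\mathbb R$ be convex, let $X\subset\mathbb R^n$ be compact and convex, and let $Y\subset\mathbb R^p$ be finite or countable. We consider

$$
{\rm (P)}\quad\left\{\begin{array}{ll}
\underset{x,\,y}{\rm minimize}& f(x,y)\\
{\rm subject\ to}& g_i(x,y)\le0,\quad i=1,\dots,m,\\
&x\in X,\ y\in Y.
\end{array}\right.
$$

Outer approximation goes back to Duran and Grossmann [4], and Fletcher and Leyffer [7] developed it for general smooth convex data. Eronen, Mäkelä and Westerlund [5] studied its nonsmooth version. Wei and Ali [20] obtained finite convergence for finite $Y$ by building each cut in two steps. Subgradients in $x$ are first selected from the KKT conditions of a subproblem with $y$ fixed, and are then lifted to subgradients in $(x,y)$. Later, Delfino and de Oliveira [3] computed suitable subgradients by bundle methods. Recently Wei, Liu and Zeng [21] used the same two steps to derive stronger cuts, and Tamm and Kronqvist [19] examined cycling when constraint qualifications fail or nearly fail.

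The second step in [20, 21] rests on an existence statement, which leaves open whether the lifting is unique and how it reacts to errors in the subproblem solution. Uniqueness can fail at a particular $y$, as the function $|y|$ shows. One might expect a small random translation of $Y$ to remove such degeneracy. We show that this depends on the number of continuous variables, and we determine exactly how.

The closest earlier results belong to convex analysis. Zajíček [23] and Alberti [1] described the singular sets of convex functions, but their dimension bounds allow such a set to meet every slice $\mathbb R^n\times\{y\}$. Ewald, Larman and Rogers [6] studied the directions of flat pieces of a convex surface, and Pavlica and Zajíček [16] studied pieces parallel to a fixed subspace. After conjugation, the case $r=2$ of Theorems 3.1 and 3.3(i) is a problem of the latter kind. In particular, its threshold between $n=2$ and $n=3$ is that of the Morse–Sard theorem for differences of convex functions [14, 15], and we claim no novelty for that threshold in itself. Partial differentiability of convex–concave functions is considered in [13].

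To our knowledge, the dimension formula under smoothness in $x$ alone, the sharp stability exponent and the consequences for outer approximation are new. Our proofs adapt the subdivision argument of Morse–Sard theory (cf. [2]) and the singular maps of Whitney [22] and Kaufman [11]. The quadratic used in Theorem 3.4 comes from the example of Hijazi, Bonami and Ouorou [9].

Section 2 fixes notation and states the question. Section 3 answers it and applies the answer to the algorithm. Section 4 concludes, and Section 5 is an appendix with the proofs.

## 2. Preliminaries

Throughout, $n,p\ge1$, $|\cdot|$ is the Euclidean norm, and $B_R$ is the closed ball of radius $R$ about the origin. Hausdorff measure and dimension are written $\mathcal H^d$ and $\dim_H$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\phi:\mathbb R^n\times\mathbb R^p\to\mathbb R$ be convex. We write $\partial\phi$ for its subdifferential and $\partial_x\phi,\partial_y\phi$ for its partial subdifferentials.

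**Proposition 2.1** ([20, Propositions 2.1 and 2.3]). *The projections of $\partial\phi(x,y)$ onto $\mathbb R^n$ and $\mathbb R^p$ are $\partial_x\phi(x,y)$ and $\partial_y\phi(x,y)$.*

Thus every $\alpha\in\partial_x\phi(x,y)$ has a nonempty compact convex set of *liftings*

$$
L_\phi(x,y,\alpha):=\{\beta\in\mathbb R^p:(\alpha,\beta)\in\partial\phi(x,y)\}.
$$

If $\phi(\cdot,y)$ is differentiable at $x$, this set equals $\partial_y\phi(x,y)$, and it is a singleton exactly when $\phi$ is differentiable at $(x,y)$. For $1\le k\le p$, put

$$
E_k(\phi):=\{y:\ \dim L_\phi(x,y,\alpha)\ge k\ \text{ for some }x\in\mathbb R^n,\ \alpha\in\partial_x\phi(x,y)\}.
$$

Our question is the following.

*For almost every $y$, do all partial subgradients at all points $x$ have unique liftings? If so, how regularly does the lifting depend on $(x,\alpha)$?*

Differentiability of $\phi$ almost everywhere does not settle this. We cannot discard a null set of points $x$, since the subproblem solution may lie in it.

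For a closed ball $B\subset\mathbb R^n$ and $s>0$, let $\mathcal C^s(B)$ be the Hölder space $C^{j,s-j}(B)$ with $j=\lceil s\rceil-1$, and let $\|\cdot\|_s$ be its norm. For integer $s$ this space is $C^{s-1,1}(B)$. Let $\|\cdot\|_0$ be the supremum norm on $B$. We use two standard inequalities:

$$
\|u\|_s\le C\|u\|_0^{1-s/r}\|u\|_r^{s/r}\qquad(0<s<r),\tag{2.1}
$$

$$
\|u\|_0\le C\Big(\rho^{-n}\int_B|u|+\rho^r\|u\|_r\Big)\qquad(0<\rho\le1).\tag{2.2}
$$

The first is [10, Theorem A.5]. The second follows by comparing $u$ with its Taylor polynomial within distance $\rho$ of a point and using the equivalence of norms on polynomials of bounded degree.

For real $r\ge2$, let $\mathcal K_r$ be the class of convex $\phi$ such that, for every $R$, the functions $\phi(\cdot,y)$ with $|y|\le R$ form a bounded subset of $\mathcal C^r(B_R)$. No smoothness in $y$ is required. The Moreau envelope reduces arbitrary convex functions to $\mathcal K_2$.

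**Proposition 2.2.** *Let $\phi$ be convex and $\tilde\phi(z,y):=\min_x\{\phi(x,y)+\frac12|x-z|^2\}$. Then $\tilde\phi\in\mathcal K_2$, and*

$$
L_\phi(x,y,\alpha)=\partial_y\tilde\phi(x+\alpha,y)\qquad\text{for all }\alpha\in\partial_x\phi(x,y).
$$

**Proof.** The function $\tilde\phi$ is finite and convex, hence locally Lipschitz. Each $\tilde\phi(\cdot,y)$ is a Moreau envelope and has a $1$-Lipschitz gradient (see [17]). So $\tilde\phi\in\mathcal K_2$.

For $z=x+\alpha$, the minimum is attained at $x$ and $\nabla_z\tilde\phi(z,y)=\alpha$. Hence $\beta\in\partial_y\tilde\phi(z,y)$ if and only if $(0,\alpha,\beta)$ is a subgradient, at $(x,z,y)$, of the function being minimized. By the sum rule, this means $(\alpha,\beta)\in\partial\phi(x,y)$. $\Box$

Accordingly, we say that every convex function has *order* $2$, and that $\phi$ has *order* $r>2$ if $\phi\in\mathcal K_r$.

## 3. Main Results

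We first study a single convex function and then return to problem (P). The four theorems are proved in Section 5.

**3.1. Uniqueness and stability of liftings.** The first theorem bounds the set of slices on which a lifting is ambiguous.

**Theorem 3.1.** *If $\phi$ has order $r$ and $1\le k\le p$, then*

$$
\mathcal H^{\,p-k+n/r}\big(E_k(\phi)\big)=0.
$$

*Consequently, for almost every $y$, all the sets $L_\phi(x,y,\alpha)$ have dimension less than $n/r$. They are all singletons if $n\le r$.*

Below the threshold, uniqueness comes with an estimate.

**Theorem 3.2.** *Let $\phi\in\mathcal K_r$, $n<r$ and $\gamma:=(r-n)/2$. For almost every $y$, the function $\phi$ is differentiable at every point of $\mathbb R^n\times\{y\}$, and $\nabla_y\phi(\cdot,y)\in\mathcal C^s(B)$ for every ball $B$ and every $0<s<\gamma$. If $\gamma$ is not an integer, $s=\gamma$ is also allowed.*

For example, let $n=1$ and let $\phi$ be any convex function. By Proposition 2.2 and Theorem 3.2, for almost every $y$ and every $R$ there is a $C$ such that

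$$
|\beta-\beta'|\le C\big(|x-x'|+|\alpha-\alpha'|\big)^{1/2}\tag{3.1}
$$

whenever $(\alpha,\beta)\in\partial\phi(x,y)$, $(\alpha',\beta')\in\partial\phi(x',y)$ and $|x|,|x'|\le R$.

None of these exponents can be improved.

**Theorem 3.3.** *Let $r\ge2$ and $1\le k\le p$.*

(i) *If $n\le rk$, some $\phi\in\mathcal K_r$ satisfies $\dim_HE_k(\phi)=p-k+n/r$. If $n>rk$, some $\phi\in\mathcal K_r$ satisfies $E_k(\phi)=\mathbb R^p$.*

(ii) *If $n\le r$ and $s>(r-n)/2$, there are a differentiable $\phi\in\mathcal K_r$ and a ball $B$ such that $\nabla_y\phi(\cdot,y)\notin\mathcal C^s(B)$ for every $y$.*

**Remark 3.1.** Let $n\ge3$. Take $\phi$ with $E_1(\phi)=\mathbb R^p$, and add $|x|^2$ to it. Then $v(\alpha,y):=\min_x\{\phi(x,y)-\langle\alpha,x\rangle\}$ is finite, concave in $\alpha$ and convex in $y$. Moreover $\partial_yv(\alpha,y)=L_\phi(x,y,\alpha)$ at the minimizer $x$. So a convex–concave function need not have even one slice $\mathbb R^n\times\{y\}$ on which its partial gradient in $y$ exists everywhere.

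**3.2. The algorithm.** We recall the algorithm of [20], which assumes Slater's condition for every feasible subproblem. At iteration $j=0,1,\dots$ it fixes $y=y^j$ in (P). If this subproblem is feasible, $x^j$ is a solution of it. Otherwise $x^j$ solves a feasibility problem, which for $m=1$ is to minimize $\max\{g_1(\cdot,y^j),0\}$ over $X$.

Partial subgradients $\alpha$ of $f$ and $\xi_i$ of $g_i$ are selected from the KKT conditions, and liftings $\beta,\eta_i$ are chosen freely. The master problem receives the cuts

$$
\begin{aligned}
f(x^j,y^j)+\langle\alpha,x-x^j\rangle+\langle\beta,y-y^j\rangle&\le\theta,\\
g_i(x^j,y^j)+\langle\xi_i,x-x^j\rangle+\langle\eta_i,y-y^j\rangle&\le0,\qquad i=1,\dots,m,
\end{aligned}
$$

the first only in the feasible case. It minimizes $\theta$ over $x\in X$, $y\in Y$, subject to all cuts and to $\theta<UBD$, where $UBD$ is the best objective value found. Its solution gives $y^{j+1}$, and the algorithm stops when it is infeasible.

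Let $({\rm P}_t)$ be problem (P) with $Y$ replaced by $Y+t$. Since $Y$ is countable, Theorem 3.1 gives the following.

**Corollary 3.1.** *Suppose that $f,g_1,\dots,g_m$ have order $r\ge n$, which is automatic for $n\le2$. Then, for almost every $t$, every lifting required on $({\rm P}_t)$ is unique. If the data are differentiable in $x$, the cuts are the gradient cuts of [7].*

Above the threshold, the ambiguity can survive translation and have an exponential cost.

**Theorem 3.4.** *Let $n>r\ge2$, $p\ge3$ and $Y=\{y\in\{0,1\}^p:y_1+y_2\le1\}$. There are a box $X$, a convex $C^\infty$ function $f$, functions $g^+,g^-\in\mathcal K_r$ and a neighbourhood $\Omega$ of $0\in\mathbb R^p$, with $g^+=g^-$ near $X\times\Omega$, for which the following holds. Let $({\rm P}_t^\pm)$ have objective $f$ and the single constraint $g^\pm\le0$, and start the algorithm at $y^0=t$. Then, for almost every $t\in\Omega$:*

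(i) *All feasible subproblems satisfy Slater's condition. The first subproblem has a unique solution, common to both problems, and the liftings for $g^\pm$ there form a common segment $L$.*

(ii) *For each of the two problems, some $\eta\in L$ makes the algorithm stop after two iterations.*

(iii) *For each $\eta\in L$, the algorithm needs more than $2^{p-2}$ iterations on at least one of the two problems, whatever choices it makes later.*

With $r=2$, three continuous variables suffice for every $p$. A deterministic rule that knows $f$, $X$ and $Y+t$, but inspects the constraint only near the current slice, makes the same first choice in both problems. It therefore needs exponentially many iterations on one of them. This includes choosing the strongest cut at a fixed core point, in the manner of Magnanti and Wong [12].

**Remark 3.2.** The constraint in Theorem 3.4 has multiplier zero in the first subproblem, and this is unavoidable. Let $v(y)$ be the optimal value of the subproblem at $y\in\mathbb R^p$, and let $\mu_i$ be KKT multipliers. Adding the subgradient inequalities gives $\beta+\sum_i\mu_i\eta_i\in\partial v(y)$ for every choice of liftings. The convex function $v$ is differentiable at almost every point of its domain. At such a point $\beta$ is unique, and so is each $\eta_i$ with $\mu_i>0$. Thus translation always determines the aggregated optimality cut of generalized Benders decomposition [8]. The threshold concerns the additional cuts that outer approximation keeps.

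## 4. Conclusions

For data of order $r$, a generic translation of the discrete set is guaranteed to make all liftings unique exactly when $n\le r$. The number of discrete variables plays no part in this threshold. Below it, the optimal Hölder exponent of the lifting is $(r-n)/2$; we have not decided whether this exponent is attained when it is an integer. Above it, the freedom in a single lifting can change the number of iterations exponentially. The examples are built on Cantor sets, and we make no claim about how often such behaviour occurs in applied models.

## 5. Appendix: proofs of Theorems 3.1–3.4

We begin with a covering lemma.

**Lemma 5.1.** *Let $q\ge0$ be an integer, $r>1$, and $Z\subset\mathbb R^n\times\mathbb R^q$ compact. If $F:Z\to\mathbb R^p$ satisfies*

$$
|F(x,w)-F(x',w')|\le C\big(|x-x'|^r+|w-w'|\big),
$$

*then $\mathcal H^d(F(Z))=0$ for $d=q+n/r$.*

**Proof.** Fix an integer $N\ge2$. For $0<\rho<1$, tile the space by boxes with $x$-edges $\rho$ and $w$-edges $\rho^r$. Each has volume $\rho^{rd}$, so at most $C\rho^{-rd}$ of them meet $Z$. Cut each box into cells by dividing its $x$-edges into $N$ equal parts and its $w$-edges into $\lceil N^r\rceil$ equal parts. Call a box *full* if all its cells meet $Z$.

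Let $Z_\rho$ be the union of the boxes meeting $Z$. By compactness, the volume of $Z_\rho\setminus Z$ tends to zero with $\rho$. A box that meets $Z$ but is not full contributes a whole cell to this set, so there are $o(\rho^{-rd})$ such boxes. Their images have diameter at most $C\rho^r$. The sum of the $d$-th powers of these diameters is therefore $o(1)$.

Now let $(x,w),(x',w')\in Z$ lie in a full box. Starting from the cell of $(x,w)$ and keeping its $w$-factor fixed, a chain of at most $N$ touching cells reaches a cell whose $x$-factor contains $x'$. Choose a point of $Z$ in each cell of the chain. Each step changes $F$ by at most $C(\rho/N)^r$, and a last step to $(x',w')$ gives

$$
|F(x,w)-F(x',w')|\le C\big(\rho^rN^{1-r}+|w-w'|\big).
$$

Hence the image of a full box is covered by $CN^{(r-1)q}$ sets of diameter at most $C\rho^rN^{1-r}$. The full boxes contribute at most

$$
C\rho^{-rd}N^{(r-1)q}(\rho^rN^{1-r})^d=CN^{-(r-1)n/r},
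$$

with $C$ independent of $N$ and $\rho$. Let $\rho\to0$ and then $N\to\infty$. $\Box$

*Proof of Theorem 3.1.* By Proposition 2.2 we may assume $\phi\in\mathcal K_r$, so the lifting sets are the sets $\partial_y\phi(x,y)$.

Let $V$ range over a countable dense family of $k$-dimensional subspaces of $\mathbb R^p$. Write $\Pi$ for the orthogonal projection onto $V$ and $\Pi^\perp=I-\Pi$. For $\beta_0\in\mathbb Q^p$, rational $\delta>0$ and $R\in\mathbb N$, let $S$ be the compact set of $(x,y)\in B_R\times B_R$ such that

$$
\phi(x,y+e)-\phi(x,y)\ge\langle\beta_0,e\rangle+2\delta|\Pi e|-\delta|e|\qquad\text{for all }e\in\mathbb R^p.\tag{5.1}
$$

Suppose $\dim\partial_y\phi(x,y)\ge k$. Then $\partial_y\phi(x,y)$ contains a $k$-dimensional disc with some centre $\beta_1$ and rational radius $2\delta$. Let $\Pi_1$ be the projection onto its direction space. Inequality (5.1) holds as soon as $|\beta_0-\beta_1|+2\delta\|\Pi-\Pi_1\|\le\delta$. So $E_k(\phi)$ is covered by the $y$-projections of countably many sets $S$, and it suffices to treat one of them.

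We claim that all $(x,y),(x',y')\in S$ satisfy

$$
|y-y'|\le C\big(|x-x'|^r+|\Pi^\perp(y-y')|\big).\tag{5.2}
$$

Put $\tau=|y-y'|$. We may assume $\tau>0$ and $|\Pi^\perp(y-y')|\le\tau/4$, so that $|\Pi(y-y')|\ge3\tau/4$. Let $u=\phi(\cdot,y')-\phi(\cdot,y)$ on $B_R$. Applying (5.1) at both points and adding gives

$$
u(x)-u(x')\ge4\delta|\Pi(y-y')|-2\delta\tau\ge\delta\tau.
$$

Since $\phi$ is locally Lipschitz, $\|u\|_0\le C\tau$. Also $\|u\|_r\le C$. By (2.1) with $s=1$, the Lipschitz constant of $u$ is at most $C\tau^{1-1/r}$. Thus $\delta\tau\le C\tau^{1-1/r}|x-x'|$, which proves (5.2).

By (5.2), the rule $F(x,\Pi^\perp y):=y$ for $(x,y)\in S$ defines a map to which Lemma 5.1 applies with $q=p-k$. This proves the first assertion. If $k\ge n/r$, then $p-k+n/r\le p$, so $E_k(\phi)$ is Lebesgue null. The other assertions follow. $\Box$

*Proof of Theorem 3.2.* Fix $B=B_R$ with $R\in\mathbb N$. The function $\Phi(y):=\int_B\phi(x,y)\,dx$ is convex. By Alexandrov's theorem it has a second-order expansion at almost every $y$. Fix such a $y$ and a unit vector $e$. Then

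$$
\Phi(y+\tau e)+\Phi(y-\tau e)-2\Phi(y)\le C\tau^2\qquad(0<\tau\le1).\tag{5.3}
$$

Put $G_\tau^\pm(x):=\pm\big(\phi(x,y\pm\tau e)-\phi(x,y)\big)/\tau$. By convexity,

$$
G^-_\tau(x)\le\langle\beta,e\rangle\le G^+_\tau(x)\qquad\text{for all }\beta\in\partial_y\phi(x,y).\tag{5.4}
$$

We have $\|G^\pm_\tau\|_r\le C/\tau$, and (5.3) says that $\int_B|G^+_\tau-G^-_\tau|\le C\tau$. Taking $\tau=\rho^{(r+n)/2}$ in (2.2), we obtain

$$
\|G^+_\tau-G^-_\tau\|_0\le C(\rho^{-n}\tau+\rho^r/\tau)\le C\rho^\gamma.
$$

So $\langle\beta,e\rangle$ in (5.4) has a single value $b(x)$ for every $x\in B$. As $e$ is arbitrary, $\phi$ is differentiable at each point of $B\times\{y\}$.

Let $b_j$ be $G^+_\tau$ for $\rho=2^{-j}$. Then $\|b-b_j\|_0\le C2^{-j\gamma}$ and $\|b_j\|_r\le C2^{j(r-\gamma)}$. By (2.1), the differences $u_j=b_{j+1}-b_j$ satisfy

$$
\|u_j\|_s\le C2^{j(s-\gamma)}\qquad(0\le s<r).\tag{5.5}
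$$

Hence $b=b_0+\sum_ju_j\in\mathcal C^s(B)$ for $s<\gamma$.

Finally, let $\gamma=i+\omega$ with $i$ an integer and $0<\omega<1$. Since $i+1<r$, we may use (5.5) with $s=i$ and $s=i+1$. This gives

$$
|D^ib(x)-D^ib(x')|\le C|x-x'|+C\sum_j\min\{2^{-j\omega},\,2^{j(1-\omega)}|x-x'|\}\le C|x-x'|^\omega.\qquad\Box
$$

The examples require two more lemmas.

**Lemma 5.2.** *Let $k\ge1$ be an integer, $0<\sigma\le k$ and $0<\nu<n/\sigma$. There are a compact null set $A\subset\mathbb R^n$, continuous maps $h:A\to\mathbb R^k$, $H:\mathbb R^{n+1}\to\mathbb R^k$, $W:\mathbb R^{n+1}\to\mathbb R$, and constants $C_0\ge1$, $\lambda\in(0,1)$ with the following properties. Here $\Delta$ is the distance to $A\times\{0\}$.*

(a) *$\dim_Hh(A)=\sigma$, and $h(A)=[0,1]^k$ if $\sigma=k$.*

(b) *For $\zeta\in\mathbb R^{n+1}$ and $a\in A$,*

$$
|H(\zeta)-h(a)|\le C_0|\zeta-(a,0)|^\nu,\qquad 10C_0\Delta(\zeta)^\nu\le W(\zeta)\le C\Delta(\zeta)^\nu.
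$$

*Where $\Delta>0$, the maps $H,W$ are smooth and $|D^jH|+|D^jW|\le C_j\Delta^{\nu-j}$ for $j\ge1$.*

(c) *If $k=\sigma=1$, each point of $[0,1]$ that is not a dyadic rational has exactly one preimage under $h$. Moreover, for every $a\in A$ and integer $l\ge1$, some $a'\in A$ satisfies $|a-a'|=\lambda^l$ and $|h(a)-h(a')|=\lambda^{l\nu}$.*

**Proof.** Put $\tau=2^{-nk/\sigma}\le2^{-n}$ and $\lambda=\tau^{1/\nu}<2^{-k}$. To digits $\omega^l_{ij}\in\{0,1\}$, with $l\ge1$, $1\le i\le n$ and $1\le j\le k$, associate the points with coordinates

$$
a_i=\sum_l\lambda^l\sum_j2^{j-1}\omega^l_{ij},\qquad h_j=\sum_l\tau^l\sum_i2^{i-1}\omega^l_{ij}.
$$

Let $A$ be the compact set of all such $a$. It is covered by $2^{nkl}$ sets of diameter $C\lambda^l$, so it is null. If two digit arrays first differ at level $l$, then

$$
|a-a'|\ge\lambda^l\,\frac{1-2^k\lambda}{1-\lambda},\qquad |h-h'|\le C\tau^l.
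$$

Hence $h$ is a function of $a$, and $|h(a)-h(a')|\le C|a-a'|^\nu$.

The set $h(A)$ is self-similar with $2^{nk}$ pieces of ratio $\tau$ and satisfies the open set condition, so its dimension is $\sigma$. For $\sigma=k$, the $h_j$ are arbitrary expansions in base $2^n$. This gives (a) and the first part of (c). Changing the digit $\omega^l_{11}$ gives the second part.

Let $\{\varphi_Q\}$ be a Whitney partition of unity on the complement of $A\times\{0\}$ [18, Chapter VI]. Its supports have bounded overlap, $\Delta$ is comparable to $\operatorname{diam}Q$ on the support of $\varphi_Q$, and $|D^j\varphi_Q|\le C_j\Delta^{-j}$. Let $(a_Q,0)$ be a point of $A\times\{0\}$ nearest to $Q$. Define

$$
H=\sum_Qh(a_Q)\varphi_Q,\qquad W=C_1\sum_Q(\operatorname{diam}Q)^\nu\varphi_Q,
$$

with $H(a,0)=h(a)$ and $W(a,0)=0$ for $a\in A$. If $\zeta$ lies in the support of $\varphi_Q$, then $|a_Q-a|\le C|\zeta-(a,0)|$ for every $a\in A$. This gives the first bound on $H$. Subtracting $h(a)$, with $(a,0)$ nearest to $\zeta$, before differentiating gives the derivative bounds. The bounds on $W$ hold for large $C_1$. $\Box$

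**Lemma 5.3.** *Let $r\ge2$ and $i=\lceil r\rceil-1$. On an open ball, let $\Delta\ge0$ be $1$-Lipschitz and let $u$ be smooth where $\Delta>0$, with $|D^ju|\le M\Delta^{r-j}$ there for $1\le j\le i+1$. Suppose that $|u(x)-u(a)|\le M|x-a|^r$ whenever $\Delta(a)=0$. Then $u$ is of class $C^i$, its derivatives of orders $1,\dots,i$ vanish where $\Delta=0$, and*

$$
|D^iu(x)-D^iu(x')|\le CM|x-x'|^{r-i}.
$$

**Proof.** Let $\Delta(a)=0$. Then $Du(a)=0$. If $D^ju$ vanishes on $\{\Delta=0\}$, then $|D^ju(x)|\le M|x-a|^{r-j}$ for all $x$. For $j<i$ this gives $D^{j+1}u(a)=0$, and for $j=i$ it gives continuity at $a$.

If $|x-x'|\le\frac12\max\{\Delta(x),\Delta(x')\}$, then $\Delta\ge|x-x'|$ on the segment $[x,x']$, and we integrate the bound on $D^{i+1}u$. Otherwise we use the bound on $D^iu$ at both endpoints. $\Box$

We also use a consequence of the chain rule. The $i$-th derivative of the Euclidean norm at $U\ne0$ is $O(|U|^{1-i})$. So, for a smooth vector function $U$ and numbers $\omega,\Delta>0$, at any given point

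$$
|U|\ge\omega,\quad |D^jU|\le C_j\omega\Delta^{-j}\ \ (j\ge1)\quad\Longrightarrow\quad \big|D^j|U|\big|\le C_j'\omega\Delta^{-j}\ \ (j\ge1).\tag{5.6}
$$

Finally, put $\Psi(x):=(1+|x|^2)^r$. Its Hessian is at least $2r(1+|x|^2)^{r-1}I$.

*Proof of Theorem 3.3(i).* Let $0<\sigma\le k$ with $\sigma<n/r$, and apply Lemma 5.2 with $\nu=r$. For $y\in\mathbb R^k$ and a constant $K$, put

$$
U(x,y):=\big(y-H(x,0),\,W(x,0)\big),\qquad \kappa(x,y):=|U(x,y)|+K\Psi(x).\tag{5.7}
$$

Write $\Delta=\Delta(x,0)$. By (5.6) with $\omega=\Delta^r$, we have $\big|D_x^j|U|\big|\le C_j\Delta^{r-j}$ off $A$, uniformly in $y$. Also $|U(x,y)-U(a,y)|\le C|x-a|^r$ for $a\in A$. Lemma 5.3 gives the bounds in $x$ required for $\kappa\in\mathcal K_r$.

To prove convexity, write $\kappa=\max_{|b|\le1}\{\langle b,U\rangle+K\Psi\}$. Each $\langle b,U\rangle$ is a linear function of $y$ plus a function of $x$. By Lemma 5.3 the latter is locally $C^{1,1}$. Off the null set $A$, its Hessian has norm at most $C\Delta^{r-2}\le C(1+|x|^2)^{r-1}$. For large $K$, every function in the maximum is therefore convex, and $\kappa\in\mathcal K_r$.

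For $a\in A$ we have

$$
\kappa(a,y)=|y-h(a)|+K\Psi(a),\tag{5.8}
$$

so $\partial_y\kappa(a,h(a))$ is the unit ball of $\mathbb R^k$. Regard $\kappa$ as a function on $\mathbb R^n\times\mathbb R^p$ that ignores the last $p-k$ coordinates. Then $E_k(\kappa)$ contains $h(A)\times\mathbb R^{p-k}$, a set of dimension $\sigma+p-k$.

For any sequence $\kappa_j\in\mathcal K_r$, sufficiently small positive weights give $\phi=\sum_j\varepsilon_j\kappa_j\in\mathcal K_r$. Since $\phi-\varepsilon_j\kappa_j$ is convex, $\partial_y\phi$ contains a translate of $\varepsilon_j\partial_y\kappa_j$ at each point. Thus $E_k(\phi)\supset\bigcup_jE_k(\kappa_j)$.

If $n\le rk$, use a sequence of values $\sigma\uparrow n/r$; the upper bound on the dimension is Theorem 3.1. If $n>rk$, take $\sigma=k$ and use all integer translates of $\kappa$ in $y$. $\Box$

*Proof of Theorem 3.3(ii).* It suffices to treat $p=1$. Choose $0<\nu<n$ with $(r-\nu)/2<s$, and apply Lemma 5.2 with $k=\sigma=1$. Let $B$ be a ball containing $A$. For $0<\rho\le1$, put

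$$
\delta:=\rho^{(r-\nu)/2},\qquad \psi(x,y):=\pi\big(y/\delta-H(x,\rho)\big),
$$

$$
U_\rho(x,y):=\delta^2\big(\sin\psi(x,y),\,W(x,\rho)\big),\qquad \phi_\rho:=|U_\rho|+K\big(\Psi(x)+y^2\big).
$$

These functions are smooth. Write $\Delta=\Delta(x,\rho)$. Since $\Delta\ge\rho$, we have $\delta^2\le\Delta^{r-\nu}$.

*Uniform bounds.* For $x$ in a fixed ball, $|U_\rho|\ge\delta^2\Delta^\nu$ and $|D_x^jU_\rho|\le C_j\delta^2\Delta^{\nu-j}$. By (5.6), $\big|D^j_x|U_\rho|\big|\le C_j\Delta^{r-j}$. Lemma 5.3 then bounds the local $\mathcal C^r$ norms of $|U_\rho(\cdot,y)|$ independently of $\rho$ and $y$.

For $|b|\le1$, the second derivative of $\langle b,U_\rho\rangle$ at any point, in a direction $(\dot x,\dot y)$, has absolute value at most

$$
\pi^2\big(\dot y-\delta\langle\nabla_xH,\dot x\rangle\big)^2+C\delta^2\Delta^{\nu-2}|\dot x|^2
\le2\pi^2\dot y^2+C\big(\Delta^{r+\nu-2}+\Delta^{r-2}\big)|\dot x|^2.
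$$

Both exponents on the right lie in $[0,2r-2]$. As in part (i), $\phi_\rho$ is convex for a constant $K$ independent of $\rho$.

*Oscillation on every slice.* We have

$$
b_\rho:=\frac{\partial|U_\rho|}{\partial y}=\pi\delta\,\frac{\sin\psi\cos\psi}{\sqrt{\sin^2\psi+W(x,\rho)^2}},\qquad |b_\rho|\le\pi\delta.
$$

Given $y$, choose $a\in A$ with $y/\delta-h(a)\in\mathbb Z$. Then $|\sin\psi(a,y)|\le\pi C_0\rho^\nu\le\frac{\pi}{10}W(a,\rho)$, so $|b_\rho(a,y)|\le\delta$.

Let $N$ be a large constant. For small $\rho$, choose $l$ with $N\rho\le\lambda^l<N\rho/\lambda$, and take $a'$ from Lemma 5.2(c). The distance from $\psi(a',y)/\pi$ to $\mathbb Z$ lies between $(N^\nu-C_0)\rho^\nu$ and $((N/\lambda)^\nu+C_0)\rho^\nu$, whereas $W(a',\rho)\le C\rho^\nu$ with $C$ independent of $N$. Fixing $N$ large, we get $|b_\rho(a',y)|\ge3\delta$ for all small $\rho$. Hence, uniformly in $y$,

$$
|a-a'|\le C\rho,\qquad |b_\rho(a,y)-b_\rho(a',y)|\ge2\delta.\tag{5.9}
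$$

*Summation.* Let $\phi:=\sum_{j\ge1}2^{-j}\phi_{\rho_j}$, where the $\rho_j$ are small and the corresponding $\delta_j$ satisfy $\delta_{j+1}\le\delta_j/4$. Then $\phi\in\mathcal K_r$, and by uniform convergence

$$
\nabla_y\phi=2Ky+\sum_j2^{-j}b_{\rho_j}.
$$

In particular, $\phi$ is differentiable. Fix $y$, and put $\omega_j=2^{-j}\delta_j$ and $T_j=\sum_{i\ge j}2^{-i}b_{\rho_i}(\cdot,y)$. The terms with $i>j$ have total supremum norm at most $\pi\omega_j/7<\omega_j/2$. Thus $\|T_j\|_0\le4\omega_j$. By (5.9), $T_j$ changes by at least $\omega_j$ between two points of $B$ at distance at most $C\rho_j$. It follows that

$$
\|T_j\|_s\ge c\,\omega_j\rho_j^{-s}=c\,2^{-j}\rho_j^{(r-\nu)/2-s}.\tag{5.10}
$$

This is immediate for $s\le1$. For $s>1$ it follows from $\|T_j\|_1\le C\|T_j\|_0^{1-1/s}\|T_j\|_s^{1/s}$.

The terms with $i<j$ are smooth and periodic in $y$. So their sum has $\mathcal C^s(B)$ norm at most a number $M_j$ depending only on $\rho_1,\dots,\rho_{j-1}$. Choose $\rho_j$ inductively so small that the right side of (5.10) exceeds $M_j+j$. Then $\|\nabla_y\phi(\cdot,y)-2Ky\|_s\ge j$ for all $j$ and all $y$. $\Box$

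*Proof of Theorem 3.4.* Take $A$, $h$ and $\kappa$ from (5.7) with $k=\sigma=1$, which is possible since $n>r$. Let $X$ be a box containing $A$. For a small $\varepsilon>0$, put

$$
\ell(y):=y_1-y_2,\qquad u(y):=\tfrac12+\ell(y)/\varepsilon,\qquad \Omega:=\{t:|t|<\varepsilon/4\}.
$$

For $t\in\Omega$ we have $u(t)\in(0,1)$. By Lemma 5.2(c), for almost every $t\in\Omega$ there is exactly one $a\in A$ with $h(a)=u(t)$. We prove (i)–(iii) for these $t$.

Fix a convex $C^\infty$ function $\vartheta$ on $\mathbb R$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $\vartheta(\tau)=\tau-\frac14$ for $\tau\ge\frac12$. Then $0\le\vartheta'\le1$.

*The objective.* Let $G$ be the compact convex hull of $\{(x,h(x),h(x)^2):x\in A\}$. Write $G=\bigcap_{j\ge1}\{l_j\le0\}$, with supporting affine functions $l_j$ whose gradients have norm one. The function $\Theta:=\sum_j2^{-j}\vartheta\circ l_j$ is smooth, convex, nonnegative and $1$-Lipschitz, and its zero set is $G$.

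Since $\Theta(x,u,w)+w$ is convex and nondecreasing in $w$, the function

$$
f_0(x,u):=\Theta(x,u,u^2)+u^2
$$

is smooth and convex. We have $f_0(x,u)\ge u^2$. By strict convexity of the square, equality holds exactly when $x$ lies in the convex hull of $h^{-1}(u)$. Define

$$
f(x,y):=\varepsilon^2f_0(x,u(y))-p(y_1+y_2)+\sum_{i\ge3}y_i.
$$

Then $a$ is the unique minimizer of $f(\cdot,t)$. As $\nabla\Theta=0$ on $G$, the objective cut at $(a,t)$, evaluated at $y=t+v$, is

$$
\theta\ge f(a,t)+2\varepsilon u(t)\ell(v)-p(v_1+v_2)+\sum_{i\ge3}v_i.\tag{5.11}
$$

Split $Y$ into $Y^+=\{v_1=1\}$, $Y^-=\{v_2=1\}$ and $Y^0=\{v_1=v_2=0\}$. Each part has $2^{p-2}$ points. Together with $\theta<f(a,t)$, cut (5.11) excludes exactly $Y^0$.

*The constraints.* Put

$$
g_0(x,y):=\varepsilon\kappa(x,u(y))-\tfrac14,\qquad q^+(y):=2\sum_iy_i(y_i-1)+3y_1-\tfrac32.
$$

Define $q^-$ in the same way with $3y_2$ in place of $3y_1$, and let $g^\pm:=q^\pm+\vartheta(g_0-q^\pm)$. The map $(z,w)\mapsto w+\vartheta(z-w)$ is smooth, convex and nondecreasing in both arguments, so $g^\pm\in\mathcal K_r$.

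On $X\times\mathbb R$, both $\kappa(x,u)-|u|$ and $\nabla_x\kappa$ are bounded. Hence on $X\times(v+\Omega)$, with $v\in Y$, we have $g_0=|\ell(v)|-\frac14+O(\varepsilon)$ and $\nabla_xg_0=O(\varepsilon)$ uniformly. For small $\varepsilon$, near these sets,

$$
g^+=\begin{cases}
g_0-\frac14=-\frac12+O(\varepsilon),& v\in Y^0,\\[2pt]
g_0-\frac14=\frac12+O(\varepsilon),& v\in Y^-,\\[2pt]
q^+=\frac32+O(\varepsilon),& v\in Y^+.
\end{cases}
$$

The same holds for $g^-$ with $Y^+$ and $Y^-$ exchanged. Thus $g^+=g^-$ near $X\times\Omega$. The subproblems for $Y^0$ are strictly feasible throughout $X$, and all others are infeasible. The first subproblem has the unique solution $a$. By (5.8), its liftings are $\eta=s\nabla\ell$ with $-1\le s\le1$. This proves (i).

*The iterations.* Consider $({\rm P}_t^+)$. After the first iteration only $Y^+\cup Y^-$ can be visited, so $UBD$ does not change and no further objective cut is added. Evaluated at $(x,t+v)$ with $x\in X$, the constraint cuts are

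$$
-\tfrac12+s\ell(v)+O(\varepsilon)\le0\qquad\text{from the first iteration},\tag{5.12}
$$

$$
-\tfrac12-\ell(v)+O(\varepsilon)\le0\qquad\text{from a visit to }v'\in Y^-,\tag{5.13}
$$

$$
q^+(t+v)-2|v-v'|^2\le0\qquad\text{from a visit to }v'\in Y^+.\tag{5.14}
$$

For (5.13) we used $\partial\kappa/\partial u=\operatorname{sign}u+O(1/|u|)$ as $|u|\to\infty$, uniformly on $X$, which follows from (5.7).

If $s=1$, cut (5.12) excludes $Y^+$ and keeps $Y^-$. The next iterate comes from $Y^-$, and (5.13) then excludes all of $Y^-$. The algorithm stops after two iterations.

If $s\le0$, cuts (5.12) and (5.13) hold on all of $Y^+$, while (5.14) excludes only the point $v'$ from $Y^+$. So each point of $Y^+$ remains feasible for the master problem until it is visited, and at least $1+2^{p-2}$ iterations are needed.

For $({\rm P}_t^-)$, the same argument gives two iterations when $s=-1$ and at least $1+2^{p-2}$ when $s\ge0$. This proves (ii) and (iii). $\Box$

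## References

1. Alberti, G.: On the structure of singular sets of convex functions. Calc. Var. Partial Differential Equations 2, 17–27 (1994)
2. Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc. 117, 279–283 (1993)
3. Delfino, A., de Oliveira, W.: Outer-approximation algorithms for nonsmooth convex MINLP problems. Optimization 67, 797–819 (2018)
4. Duran, M.A., Grossmann, I.E.: An outer-approximation algorithm for a class of mixed-integer nonlinear programs. Math. Program. 36, 307–339 (1986)
5. Eronen, V.-P., Mäkelä, M.M., Westerlund, T.: On the generalization of ECP and OA methods to nonsmooth convex MINLP problems. Optimization 63, 1057–1073 (2014)
6. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17, 1–20 (1970)
7. Fletcher, R., Leyffer, S.: Solving mixed integer nonlinear programs by outer approximation. Math. Program. 66, 327–349 (1994)
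8. Geoffrion, A.M.: Generalized Benders decomposition. J. Optim. Theory Appl. 10, 237–260 (1972)
9. Hijazi, H., Bonami, P., Ouorou, A.: An outer-inner approximation for separable mixed-integer nonlinear programs. INFORMS J. Comput. 26, 31–44 (2014)
10. Hörmander, L.: The boundary problems of physical geodesy. Arch. Rational Mech. Anal. 62, 1–52 (1976)
11. Kaufman, R.: A singular map of a cube onto a square. J. Differential Geom. 14, 593–594 (1979)
12. Magnanti, T.L., Wong, R.T.: Accelerating Benders decomposition: algorithmic enhancement and model selection criteria. Oper. Res. 29, 464–484 (1981)
13. Moameni, A.: The generic differentiability of convex-concave functions: characterization. arXiv:1101.1972 (2011)
14. Pavlica, D.: Morse–Sard theorem for delta-convex curves. Math. Bohem. 133, 337–340 (2008)
15. Pavlica, D., Zajíček, L.: Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. Indiana Univ. Math. J. 55, 1195–1207 (2006)
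16. Pavlica, D., Zajíček, L.: On the directions of segments and r-dimensional balls on a convex surface. J. Convex Anal. 14, 149–167 (2007)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
19. Tamm, E., Kronqvist, J.: Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897 (2026)
20. Wei, Z., Ali, M.M.: Convex mixed integer nonlinear programming problems and an outer approximation algorithm. J. Global Optim. 63, 213–227 (2015)
21. Wei, Z., Liu, H.-Y., Zeng, B.: New outer approximation algorithms for nonsmooth convex MINLP problems. arXiv:2602.04122 (2026)
22. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. 1, 514–517 (1935)
23. Zajíček, L.: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J. 29, 340–348 (1979)
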